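# Optimal Regret for Online Imitation Learning from a Replay Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online imitation learning (OIL) when, after each round, the policy is updated from $K$ losses sampled uniformly from all the data collected so far. With exact updates, follow-the-regularized-leader (FTRL) has constant regret on smooth convex losses that the policy class interpolates, and $O(\sqrt T)$ regret in general. We determine what remains of these guarantees under sampling. For constant $K$, the minimax regret under interpolation is $\Theta(T^{1/2})$ for smooth losses and $\Theta(T^{3/4})$ for Lipschitz losses. Without interpolation, it is $\Theta(T^{2/3})$ for strongly-convex losses and $\Theta(T^{5/6})$ for convex losses. Our bounds are tight up to absolute constants for every $K$, and the lower bounds apply to any optimizer that is fed the samples. The two interpolation lower bounds hold in a fixed MDP with a fixed expert. The other two use expert labels that react to the deployed policy. For smooth interpolating losses, we also determine the regret of every recency-weighted sampling scheme.

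## 1 Introduction

DAGGER (Ross et al., 2011) alternates between rolling out a policy and refitting it to the expert's labels on all states seen so far. This is the follow-the-leader (FTL) algorithm. Lavington, Vaswani and Schmidt (2022) prove that FTL has constant regret in OIL when the policy class contains the expert. For smooth convex losses, they prove that FTRL also has constant regret in this case, and $O(\sqrt T)$ regret otherwise.

These results assume that each refit is exact. In practice, the old data sits in a replay buffer, and a stochastic optimizer takes a limited number of steps on samples from it. Lavington et al. argue that interpolation makes the refit cheap, because under a PL condition SGD solves it at a cost that does not grow with the buffer. They leave open the effect of inexact and stochastic updates on the regret.

The PL constant of the average loss can, however, shrink as the buffer grows, since new states carry little weight. The learner is charged for exactly those states. This leads to our question: *what is the smallest regret that any optimizer can guarantee from $K$ buffer samples per round?*

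### 1.1 Contributions

The answer is governed by two time scales,
$$n:=\max\{1,\sqrt{T/K}\},\qquad \tau:=\max\{1,(T^2/K)^{1/3}\}.$$
A new kind of loss must persist for about $n$ rounds before it is sampled at all. A change in the frequency of a familiar loss must persist for about $\tau$ rounds before it is detectable. The table gives the minimax regret up to absolute constants, in the worst case over the parameter set.

| Convex losses | Full information | $K$ samples per round | $K=1$ |
|---|---|---|---|
| $L$-smooth, interpolation | $LD^2$ | $LD^2\,n$ | $T^{1/2}$ |
| $G$-Lipschitz, interpolation | $GD\sqrt T$ | $GD\sqrt{nT}$ | $T^{3/4}$ |
| $G$-Lipschitz, $\mu$-strongly-convex | $\frac{G^2}{\mu}\log T$ | $\frac{G^2}{\mu}(\tau+\log T)$ | $T^{2/3}$ |
| $G$-Lipschitz | $GD\sqrt T$ | $GD\sqrt{\tau T}$ | $T^{5/6}$ |

**Follow-the-Leader:** In Section 3, we prove the first two rows. For smooth losses, warm-started SGD on the buffer is optimal, with no strong-convexity or PL assumption. Constant regret requires $K=\Omega(T)$, even for linear policies in a fixed MDP. We also show that two formulations of the update, equivalent when solved exactly without constraints, have regrets $O(n)$ and $\Omega(n^2)$ when solved with $K$ gradient steps.

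**Follow-the-Regularized-Leader:** In Section 4, we prove the last two rows. SGD on the FTRL objective attains them by a tracking argument. The main result is that no other use of the samples does better. On the losses that give $T^{5/6}$, we show that an oblivious environment can only force $O(T^{3/4})$. The dependence of the loss on the deployed policy therefore has a polynomial cost.

## 2 Problem Formulation

Policies $\pi_w$ are parameterized by a compact convex set $\mathcal W\subset\mathbb R^d$ of diameter at most $D$. In an MDP with discount factor $\gamma$, let $d^{w}$ be the normalized discounted state distribution of $\pi_w$. If $w_t$ is deployed in round $t$, the OIL loss and the regret are
$$l_t(w)=\mathbb E_{s\sim d^{w_t}}\big[\mathrm{div}(\pi_w(s),\pi_e(s))\big],\qquad R(T)=\sum_{t=1}^T l_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^T l_t(w),$$
where $\pi_e$ is the expert and $\mathrm{div}$ measures the discrepancy between the two policies at a state.

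### 2.1 Online Convex Optimization with Replay

Our upper bounds hold for arbitrary convex losses. The environment may choose $l_t$ using $w_1,\dots,w_t$ and private randomness. We say that *interpolation* holds if every $l_t$ is nonnegative and all of them vanish at some $u\in\mathcal W$. This is the case when $\pi_e=\pi_u$.

**Definition 2.1 (Replay learner).** After $l_t$ is chosen, $K$ indices $I$ are drawn independently and uniformly from $\{1,\dots,t\}$. The learner receives the functions $l_I$, without their indices. A *replay learner* is any randomized rule that chooses $w_{t+1}$ from all the functions received so far. It may know $T$, $K$, $\mathcal W$ and the constants of the loss class.

There is no limit on computation or memory. The definition includes minibatch SGD, momentum, Adam, stochastic line-search and iterate averaging. Our upper bounds use the simplest such method, where $\Pi$ is the projection onto $\mathcal W$.

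> **Algorithm 1: Replay SGD**
>
> **Input:** $w_1\in\mathcal W$, step-sizes $\alpha_t$, regularization $\lambda\ge0$.
>
> For $t=1,\dots,T$:
> 1. Deploy $w_t$, add $l_t$ to the buffer, and set $x\leftarrow w_t$.
> 2. Repeat $K$ times: draw $l_I$ and set $x\leftarrow\Pi\big(x-\alpha_t[\nabla l_I(x)+\tfrac{\lambda}{t}(x-w_1)]\big)$.
> 3. Set $w_{t+1}\leftarrow x$.

This is warm-started SGD on the FTRL objective
$$\Phi_t(w)=\sum_{i=1}^t l_i(w)+\frac\lambda2\|w-w_1\|^2, \tag{1}$$
which is the FTL objective when $\lambda=0$.

## 3 Follow-the-Leader

In this section, we assume interpolation and set $\lambda=0$. We also allow the sampling to favor recent data. Fix weights $p_0\ge p_1\ge\dots\ge p_{T-1}\ge0$ with sum one, and let $Z_t=p_0+\dots+p_{t-1}$. In round $t$, index $t-a$ is drawn with probability $p_a/Z_t$. Define the *latency*
$$\nu:=\min\{m\ge1:\ mKZ_m\ge1\}.$$
Uniform sampling is $p_a=1/T$, and it gives $\nu=\lceil n\rceil$. The results of this section are proved in Appendix B.

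**Theorem 3.1 (FTL - Smooth + Interpolation).** *Assume that the losses are convex and $L$-smooth and satisfy interpolation.*

*(i) Algorithm 1 with $\lambda=0$ and $\alpha_t=Z_t/(16L\nu KZ_\nu)$ has $\mathbb E R(T)\le 323\,LD^2\nu$. The same bound holds if each sampled gradient is replaced by its conditional expectation.*

*(ii) On an interval of length $D$, every replay learner has $\mathbb E R(T)\ge LD^2\nu/48$ on some such sequence.*

Part (i) does not follow from tracking the exact leader, which need not be unique and can jump by $D$ in one round. We instead bound how far the iterates move over $\nu$ rounds by the losses of the iterates, and then bound those losses by the movement.

The theorem quantifies the effect of limited memory. A buffer holding the last $M\le T$ rounds has regret $\Theta(LD^2\lceil\sqrt{M/K}\rceil)$. In general, $(Kp_0)^{-1/2}\le\nu\le\lceil1/(Kp_0)\rceil$. Hence the regret is bounded exactly when $Kp_0$ is bounded away from zero, that is, when the newest loss is drawn with constant probability in every round.

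**Corollary 3.2 (FTL - Lipschitz + Interpolation).** *For convex $G$-Lipschitz losses that satisfy interpolation, some replay learner has $\mathbb E R(T)\le26\,GD\sqrt{\nu T}$.*

This learner takes relaxed projections onto the zero sets of the sampled losses.

The sequence in Theorem 3.1(ii) waits for the buffer to fill before it presents a new loss. A fixed MDP has no such clock. The next theorem shows that none is needed.

**Theorem 3.3 (Lower Bound - Online Imitation Learning).** *Assume uniform sampling. For every $T$ and $K$, there is a class of deterministic linear policies, with a parameter set of diameter $D$, for which the following holds. For every replay learner, there are a deterministic MDP with $1/(1-\gamma)=O(\sqrt{KT})$ and an expert in the class such that:*

*(i) with $\mathrm{div}(a,a')=\frac L2\|a-a'\|^2$, we have $\mathbb E R(T)=\Omega(LD^2n)$;*

*(ii) with $\mathrm{div}(a,a')=G\|a-a'\|$, we have $\mathbb E R(T)=\Omega(GD\sqrt{nT})$.*

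*Both bounds hold even if the drawn indices are revealed.*

On the instance in (i), exact FTL has regret at most $LD^2/2$.

**Solving the reformulated subproblem:** To save memory, Lavington et al. rewrite the FTRL update as the minimization of
$$\sum_{i=1}^t l_i(w)-\Big\langle w,\sum_{i=1}^{t-1}\nabla l_i(w_t)\Big\rangle+\frac1{2\eta_t}\|w-w_t\|^2. \tag{2}$$
They remark that different formulations may behave differently under inexact optimization. We confirm this for convex losses.

**Proposition 3.4 (Reformulation).** *Let $\eta_t\in(0,\infty]$. Suppose that $w_{t+1}$ is obtained from $w_t$ by $K$ projected full-gradient steps on (2), with a step-size $\beta_t\le1/(tL+1/\eta_t)$. Then $R(T)\ge LD^2n^2/72$ on some one-dimensional, convex, $L$-smooth sequence that satisfies interpolation.*

In contrast, Theorem 3.1(i) gives regret $O(LD^2n)$ for $K$ full-gradient steps on (1) with $\lambda=0$, using a step-size below $1/(tL)$. The linear term in (2) cancels whatever optimization error remains from earlier rounds, so that error is never corrected.

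## 4 Follow-the-Regularized-Leader

We now drop interpolation and return to uniform sampling. The sampled gradients no longer vanish at the optimum, so their noise persists. The results of this section are proved in Appendix C.

**Theorem 4.1 (FTRL - Lipschitz + Convex).** *Assume that the losses are convex and $G$-Lipschitz.*

*(i) Algorithm 1 with $\lambda=G\sqrt{\tau T}/D$ and $\alpha_t=t/(\lambda K\tau)$ has $\mathbb E R(T)\le13\,GD\sqrt{\tau T}$.*

*(ii) Suppose that the losses are also $\mu$-strongly-convex, and let $\tau_t=\max\{1,(t^2/K)^{1/3}\}$. Algorithm 1 with $\lambda=0$ and $\alpha_t=1/(\mu K\tau_t)$ has $\mathbb E R(T)=O\big(\frac{G^2}\mu(\tau+\log T)\big)$.*

The proof charges the learner for its entire distance from the exact FTRL iterate. One might expect the noisy part of this distance to average out over time. Our main result shows that no learner can make it do so.

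**Theorem 4.2 (Lower Bound - Lipschitz + Convex).** *Let $\mathcal W=[-1,1]$. For every $T$ and $K$, there are randomized rules for choosing $g_t\in\{-1,1\}$ from $w_1,\dots,w_t$ such that every replay learner has:*

*(i) $\mathbb E R(T)=\Omega(\sqrt{\tau T})$ on the losses $l_t(w)=|w+g_t|=1+g_tw$;*

*(ii) $\mathbb E R(T)=\Omega(\tau+\log T)$ on the losses $l_t(w)=\frac12(w+g_t)^2$.*

Rescaling gives the last two rows of the table. These are the $\ell_1$ and squared imitation losses in a single state with expert action $-g_t$. The label changes between rounds, as it does in the gridworld example of Lavington et al. Both losses are smooth on $\mathcal W$, so smoothness does not improve the rates.

The construction hides a random sign in each block of about $\tau$ rounds. This alone is not enough. A learner can extract a weak correlation with the hidden sign and profit from it by moving far and fast. The environment therefore also maintains a slowly moving threshold and pushes against deviations from it. Fast movement then earns nothing, and slow movement cannot exploit a weak correlation. This reaction to the learner is essential.

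**Proposition 4.3 (Oblivious Labels).** *For the losses of Theorem 4.2(i), there is a replay learner with $\mathbb E R(T)=O(\sqrt{nT})$ on every sequence $g_1,\dots,g_T$ fixed in advance.*

## 5 Other Related Work

The closest line of work studies optimization error on changing objectives. Cutler, Drusvyatskiy and Harchaoui (2023) bound the error of SGD when it tracks a drifting strongly-convex minimizer. Theorem 4.1 combines this type of recursion with the usual FTRL analysis, and we claim no new technique for it. Mavrothalassitis et al. (2024) study the gradient complexity of approximately minimizing every prefix sum of strongly-convex losses. Their algorithms choose which loss to query, and their lower bounds concern accuracy on past losses. Hazan and Kale (2012) take one Frank–Wolfe step per round on an FTRL objective whose gradient is known exactly. Peng, Gordon and Brantley (2026) analyze replay-based dual averaging in reinforcement learning. We know of no earlier minimax regret bounds for the feedback in Definition 2.1.

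Zhang and Sutton (2017) observe that a large buffer delays the use of new data, and propose always including the newest sample. Theorem 3.1 makes this observation quantitative in our setting. Its proof uses past iterates as comparators, an idea from the last-iterate analysis of Shamir and Zhang (2013). Attia et al. (2025) give last-iterate rates under interpolation for a fixed sampling distribution.

Blocks of repeated signs are the standard lower-bound construction for delayed feedback (Weinberger and Ordentlich, 2002). Besbes, Gur and Zeevi (2015) hide such blocks in noise to bound dynamic regret. Theorem 4.2 concerns static regret, which is what requires the moving threshold. Theorem 3.3 reveals coordinates one at a time, in the manner of oracle lower bounds (Nemirovski and Yudin, 1983). The learner in Proposition 4.3 is a form of follow-the-perturbed-leader (Kalai and Vempala, 2005).

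## 6 Discussion

We determined the regret of learning from a replay buffer for four classes of convex losses. The lower bounds concern how data is accessed. Online gradient descent on the newest loss avoids them. They show that a better optimizer cannot remove the cost of uniform sampling.

Three questions remain open: (i) how the minimax regret depends on a small nonzero interpolation error, (ii) whether a fixed MDP and expert can force $T^{5/6}$, where Theorem 3.3 gives $T^{3/4}$, and (iii) whether one algorithm attains all four rates without knowing the loss class.

---

# Supplementary material

**Organization of the Appendix:** A. Definitions. B. Proofs for Section 3. C. Proofs for Section 4.

## A Definitions

A loss is $L$-smooth if it is defined on $\mathbb R^d$ and has an $L$-Lipschitz gradient. For such losses, interpolation requires nonnegativity on $\mathbb R^d$. A convex loss is $G$-Lipschitz if at each $x\in\mathcal W$ it has a subgradient $\nabla l(x)$ of norm at most $G$. It is $\mu$-strongly-convex if $l-\frac\mu2\|\cdot\|^2$ is convex on $\mathcal W$.

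A nonnegative $L$-smooth function satisfies
$$\|\nabla l(x)\|^2\le2L\,l(x),\qquad l(y)\le2\,l(x)+L\|y-x\|^2. \tag{3}$$
The first inequality is standard. The second follows from the first, the descent lemma and Young's inequality. We also use that $\Pi$ is nonexpansive, and that so is $x\mapsto x-\alpha\nabla f(x)$ when $f$ is convex and $L$-smooth and $0\le\alpha\le2/L$.

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1(i)

Let $\alpha=1/(16L\nu KZ_\nu)$, so that $\alpha\le1/(16L)$, and let $N=\nu K$. Number the inner steps consecutively from zero. Step $k$ belongs to round $r(k)=\lfloor k/K\rfloor+1$, and $w_t=x_{k_t}$ with $k_t=(t-1)K$. The update is
$$x_{k+1}=\Pi(x_k-\alpha h_k),\qquad h_k=Z_{r(k)}\nabla l_I(x_k).$$

To avoid boundary terms, we extend the process to all $k\in\mathbb Z$. Set $l_t=0$ for $t\notin\{1,\dots,T\}$ and $p_a=0$ for $a\ge T$. Keep running the algorithm after round $T$, and put $x_k=w_1$ and $h_k=0$ for $k<0$. Define
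$$f_t=\sum_{a\ge0}p_a\,l_{t-a}.$$
Given everything before the draw at step $k$, including $l_{r(k)}$, the mean of $h_k$ is $\nabla f_{r(k)}(x_k)$. Since $f_t=0$ for $t\le0$ and $t\ge2T$, all sums below have finitely many nonzero terms.

**Step 1: Total training loss.** Let $e_k=\mathbb E f_{r(k)}(x_k)$ and $b_k=\alpha^2\mathbb E\|h_k\|^2$. Convexity, $l_I(u)=0$ and (3) give
$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\alpha Z_{r(k)}\,l_I(x_k).$$
Also $b_k\le2\alpha^2Le_k$ by (3). Summing and taking expectations,
$$\sum_k e_k\le D^2/\alpha,\qquad \sum_k b_k\le D^2/8. \tag{4}$$
The same bounds hold for $h_k=\nabla f_{r(k)}(x_k)$, because $f_t$ is convex, $L$-smooth, nonnegative and zero at $u$. The rest of the proof applies to both versions.

**Step 2: Loss in terms of movement.** For $a\in\mathbb Z$ and $j\ge0$, define
$$Y_a=\frac1K\sum_t\sum_{c=0}^{K-1}\mathbb E\,l_t(x_{k_t+aK+c}),\qquad U_j=\sum_k\mathbb E\|x_{k+j}-x_k\|^2,\qquad U=\max_{j\le N}U_j.$$
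Thus $Y_a$ evaluates each loss $a$ rounds after its arrival. We have $\sum_ke_k=K\sum_{a\ge0}p_aY_a$. By (4), some $a^*\in\{0,\dots,\nu-1\}$ satisfies
$$Y_{a^*}\le\frac{D^2}{\alpha KZ_\nu}=16L\nu D^2.$$
By the triangle inequality, $\sqrt{U_j}$ is subadditive in $j$, so $U_j\le4U$ for $j\le2N$. For $1\le a\le\nu$, (3) now gives
$$Y_{-a}\le2Y_{a^*}+\frac LK\,U_{(a+a^*)K}\le32L\nu D^2+\frac{4LU}K=:\bar Y. \tag{5}$$

**Step 3: Movement in terms of loss.** The point $x_k\in\mathcal W$ is known before the draw at step $k+j$. Using it as the comparator,
$$\mathbb E\|x_{k+j+1}-x_k\|^2\le\mathbb E\|x_{k+j}-x_k\|^2+2\alpha\big(\mathbb Ef_{r(k+j)}(x_k)-e_{k+j}\big)+b_{k+j}.$$
Sum over $k$ and use $\sum_ke_{k+j}=\sum_ke_k$:
$$U_{j+1}-U_j\le2\alpha\sum_k\mathbb E\big[f_{r(k+j)}(x_k)-f_{r(k)}(x_k)\big]+D^2.$$
Since the weights are nonincreasing, the losses $l_t$ with $t\le r(k)$ have nonpositive coefficients in the bracket, and we drop them. The remaining losses have $k=k_t-i$ with $1\le i\le j$. Therefore
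$$U_{j+1}-U_j\le2\alpha\sum_t\sum_{i=1}^jp_{\lfloor(j-i)/K\rfloor}\,\mathbb E\,l_t(x_{k_t-i})+D^2.$$
Now sum over $j<J$, for any $J\le N$. For each $i$, the weights add up to at most $KZ_\nu$. Moreover,
$$\sum_t\sum_{i=1}^N\mathbb E\,l_t(x_{k_t-i})=K\sum_{a=1}^\nu Y_{-a}\le N\bar Y.$$
It follows that
$$U\le2\alpha KZ_\nu N\bar Y+ND^2=\frac K{8L}\bar Y+ND^2=5ND^2+\frac U2.$$
Together with (5), this gives
$$U\le10\,\nu KD^2,\qquad Y_{-1}\le72\,L\nu D^2. \tag{6}$$

**Step 4: The deployed iterate.** The bounds (6) average over inner steps, whereas the regret is measured at $x_{k_t}$. For a random sequence $X_1,\dots,X_T$, write $\|X_t\|_*=(\sum_{t=1}^T\mathbb E\|X_t\|^2)^{1/2}$.

For each $t$, run exact gradient descent alongside round $t-1$:
$$y^t_0=x_{k_t-K},\qquad y^t_{c+1}=\Pi\big(y_c^t-\alpha\nabla f_{t-1}(y_c^t)\big).$$
The gradient map is nonexpansive and the sampling noise has conditional mean zero. Step $k$ therefore increases the mean squared distance between the two runs by at most $b_k$. By (4),
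$$\|x_{k_t-c}-y^t_{K-c}\|_*\le D/\sqrt8\qquad\text{for }0\le c\le K.$$
Nonexpansiveness also gives $\|y^t_K-y^t_{K-i}\|\le\|y^t_{K-j}-y^t_{K-j-i}\|$ whenever $i+j\le K$. Replacing each of these four points by the corresponding SGD iterate,
$$\|x_{k_t}-x_{k_t-i}\|_*\le\sqrt2D+\|x_{k_t-j}-x_{k_t-j-i}\|_*. \tag{7}$$

By averaging, some $i\in\{1,\dots,\lceil K/2\rceil\}$ has $\sum_t\mathbb E\,l_t(x_{k_t-i})\le2Y_{-1}$. For this $i$, there are at least $K/2$ values of $j$ with $0\le j\le K-i$. Over these values, the squares of the last term in (7) sum to at most $U_i\le U$. So one of them is at most $20\nu D^2$, and
$$\|x_{k_t}-x_{k_t-i}\|_*^2\le(\sqrt2+\sqrt{20})^2\nu D^2\le35\nu D^2.$$
Finally, by (3) and (6),
$$\mathbb ER(T)=\sum_t\mathbb E\,l_t(x_{k_t})\le4Y_{-1}+35L\nu D^2\le323\,L\nu D^2.\qquad\blacksquare$$

### B.2 Proof of Theorem 3.1(ii)

Let $\mathcal W=[-D/2,D/2]$, and let $u=\pm D/2$ with equal probability. Put $m=1+\lfloor(\nu-1)/4\rfloor$, so that $m\ge\nu/4$. The last $m$ losses are $\frac L2(w-u)^2$, and the others are zero.

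The weights are nonincreasing, so $Z_{T-m+1}\ge(T-m+1)/T\ge3/4$. By minimality of $\nu$, the probability of drawing a nonzero loss before round $T$ is at most
$$\frac{(m-1)KZ_{m-1}}{Z_{T-m+1}}\le\frac43\cdot\frac{(\nu-1)KZ_{\nu-1}}4\le\frac13.$$
This event depends only on the drawn indices. On its complement, all deployed points are independent of $u$, so each of the last $m$ rounds costs at least $LD^2/8$ in expectation. Thus $\mathbb ER(T)\ge\frac23\cdot\frac\nu4\cdot\frac{LD^2}8$, and one of the two values of $u$ attains this bound. $\blacksquare$

### B.3 Proof of Corollary 3.2

Define
$$\tilde l_t(w)=\tfrac12\,\mathrm{dist}\big(w,\{v\in\mathcal W:l_t(v)=0\}\big)^2.$$
These functions are convex and $1$-smooth, and they vanish at $u$. A draw of $l_I$ determines $\tilde l_I$, so the learner can run the algorithm of Theorem 3.1(i) on them. On $\mathcal W$ we have $l_t\le G(2\tilde l_t)^{1/2}$. By Cauchy–Schwarz, $\mathbb ER(T)\le G(2T\cdot323\nu D^2)^{1/2}\le26GD\sqrt{\nu T}$. $\blacksquare$

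### B.4 Proof of Theorem 3.3

**The MDP.** Set
$$Q=\min\{T,\lceil16\sqrt{KT}\rceil\},\qquad\delta=\frac D{2\sqrt Q},\qquad\gamma=1-\frac1Q.$$
The states are $1,\dots,Q$, the initial state is $1$, and actions lie in $\mathbb R^{4T}$. A parameter is $w=(w^1,\dots,w^Q)$ with $\|w^j\|\le\delta$ for all $j$, and $\pi_w$ plays $w^j$ in state $j$. This class is linear in one-hot features and has diameter $D$. The expert plays $u^j=\delta e_{c_j}$, where $e_c$ is a standard basis vector and $c_1,\dots,c_Q$ are independent and uniform on $\{1,\dots,4T\}$.

Say that an action *opens door $j$* if it is within $\delta/2$ of $u^j$. In a state $j<Q$, such an action leads to $j+1$, and any other action stays at $j$. State $Q$ is absorbing.

Let $j(w)$ be the first door that $w$ does not open, or $Q$ if there is none. Write $\mathrm{div}(a,a')=\phi(\|a-a'\|)$. Deploying $w$ produces the loss $\ell_{j(w)}$, where
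$$\ell_j(v)=\sum_{i<j}(1-\gamma)\gamma^{i-1}\phi(\|v^i-u^i\|)+\gamma^{j-1}\phi(\|v^j-u^j\|).$$
This loss is convex, and it is $L$-smooth in case (i) and $G$-Lipschitz in case (ii). It depends only on $c_1,\dots,c_j$. Since $\gamma^{Q-1}\ge1/e$, a policy that fails to open some door pays at least $\phi(\delta/2)/e$.

**Guessing does not help.** Let $J_t$ be the largest $j$ such that $\ell_j$ has been drawn before round $t$, with $J_1=0$. Consider a modified process, which stores $\ell_{\min\{j(w_t),J_t+1\}}$ in round $t$. This subscript is determined by $w_t$, $J_t$ and $c_1,\dots,c_{J_t}$.

Fix the learner's random seed and all the drawn indices. By induction on $t$, the event $\{J_t=j\}$ is determined by $c_1,\dots,c_j$, and so is $w_t$ on this event. Given $J_t=j<Q$ and $w_t$, the index $c_{j+1}$ is therefore uniform. The balls of radius $\delta/2$ around the points $\delta e_c$ are disjoint, so $w_t$ opens door $j+1$ with probability at most $1/(4T)$.

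With probability at least $3/4$, this happens in no round. On that event, the modified and original processes coincide.

**Doors are revealed slowly.** We work in the modified process, where $J_{t+1}\le J_t+1$. Let $t_1<t_2<\cdots$ be the rounds whose draws increase $J$, and let $t_0=0$. In round $t_m$, a draw returns $\ell_m$, which must have been stored after round $t_{m-1}$. There are two cases.

- Suppose $t_m-t_{m-1}\le\sqrt{t_m/K}$. Then a draw in round $t=t_m$ hit one of the $\lfloor\sqrt{t/K}\rfloor$ newest entries. The expected number of such draws over all rounds is at most $\sum_t\sqrt{K/t}\le2\sqrt{KT}$.
- Otherwise, $\sqrt{t_m}-\sqrt{t_{m-1}}>1/(2\sqrt K)$. This occurs at most $2\sqrt{KT}$ times.

Thus $\mathbb EJ_T\le4\sqrt{KT}$. Also $J_T\le T-1$. For either value of $Q$, we get $\Pr(J_T\ge Q)\le1/4$.

With probability at least $1/2$, the two processes coincide and every deployed policy fails at some door. Hence $\mathbb ER(T)\ge T\phi(\delta/2)/(2e)$, and some fixed choice of $c_1,\dots,c_Q$ attains this bound. It equals $LD^2T/(64eQ)$ in case (i) and $GDT/(8e\sqrt Q)$ in case (ii). Since $T/Q\ge n/17$, both claims follow. $\blacksquare$

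For comparison, exact FTL matches the expert in at least one more state after each round with nonzero loss. Its regret in case (i) is at most $Q\phi(2\delta)=LD^2/2$.

### B.5 Proof of Proposition 3.4

The gradient of (2) at $w_t$ is $\nabla l_t(w_t)$. The projected gradient map is nonexpansive, so no inner step is longer than the first. Therefore
$$\|w_{t+1}-w_t\|\le\frac{K\,\|\nabla l_t(w_t)\|}{tL}.$$

On an interval of length $D$, choose $u$ with $|u-w_1|\ge D/2$. Put $m=1+\lfloor T/(4K)\rfloor$, so that $m\ge n^2/4$. The last $m$ losses are $\frac L2(w-u)^2$, and the others are zero.

The iterate stays at $w_1$ until the last $m$ rounds. In these rounds, $t\ge3T/4$ and $|w_{t+1}-u|\ge(1-K/t)|w_t-u|$. Over $m-1$ updates, the distance to $u$ keeps at least a fraction $1-\frac{4K(m-1)}{3T}\ge\frac23$ of its value. So $R(T)\ge mLD^2/18\ge LD^2n^2/72$. $\blacksquare$

## C Proofs for Section 4

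### C.1 Proof of Theorem 4.1

In case (i), put $\mu=0$ and $\tau_t=\tau$. In both cases, $\Phi_t$ is $\kappa_t$-strongly-convex with $\kappa_t=\lambda+\mu t$. Let $v_{t+1}$ minimize $\Phi_t$ over $\mathcal W$, and let $v_1=w_1$. Since $v_t$ minimizes $\Phi_{t-1}$,
$$\frac{\kappa_t}2\|v_t-v_{t+1}\|^2\le\Phi_t(v_t)-\Phi_t(v_{t+1})\le l_t(v_t)-l_t(v_{t+1}).$$
Thus $\|v_t-v_{t+1}\|\le2G/\kappa_t$.

Summing $l_t(v_{t+1})\le\Phi_t(v_{t+1})-\Phi_{t-1}(v_t)$ gives $\sum_tl_t(v_{t+1})\le\min_{\mathcal W}\Phi_T$. Define $y_t=\frac{\kappa_t}G(\mathbb E\|w_t-v_t\|^2)^{1/2}$. By the Lipschitz property,
$$\mathbb ER(T)\le\frac{\lambda D^2}2+G^2\sum_{t=1}^T\frac{y_t+2}{\kappa_t}. \tag{8}$$

An inner step has step-size $\beta=1/(\kappa_tK\tau_t)$ and direction $h=t\nabla l_I(x)+\lambda(x-w_1)$, which is an unbiased subgradient of $\Phi_t$. We have $\|h\|\le2TG$ in case (i), since $\tau\le T$, and $\|h\|\le tG$ in case (ii). In both cases, $\|h\|^2\le4G^2K\tau_t^3$. By strong convexity, the next point $x'$ satisfies, conditionally on the past,
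$$\mathbb E\|x'-v_{t+1}\|^2\le(1-\beta\kappa_t)\|x-v_{t+1}\|^2+\beta\kappa_t\cdot\frac{4G^2\tau_t^2}{\kappa_t^2}.$$
Let $q=(1-\beta\kappa_t)^K\le e^{-1/\tau_t}\le\tau_t/(\tau_t+1)$. After $K$ steps,
$$\Big(\frac{\kappa_t}{\kappa_{t+1}}\Big)^2y_{t+1}^2\le q(y_t+2)^2+4(1-q)\tau_t^2.$$
If $y_t\le C\tau_t$ with $C\ge10$, the right side is at most
$$\frac{\tau_t(C\tau_t+2)^2+4\tau_t^2}{\tau_t+1}\le C^2\tau_t^2\,\frac{\tau_t+1/2}{\tau_t+1}\le C^2\tau_t^2\Big(1-\frac1{4\tau_t}\Big). \tag{9}$$

In case (i), $\kappa_t$ is constant and $y_1=0$, so $y_t\le10\tau$ by induction. Then (8) is at most $\lambda D^2/2+12G^2\tau T/\lambda\le13GD\sqrt{\tau T}$.

In case (ii), strong convexity and the gradient bound force $\mathcal W$ to have diameter at most $2G/\mu$. So $y_t\le2t\le C:=2\cdot12^3$ for $t\le12^3$. For $t\ge12^3$, we have $t\ge12\tau_t$, and hence
$$(\kappa_{t+1}/\kappa_t)^2\le1+3/t\le1+1/(4\tau_t).$$
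By (9) and induction, $y_t\le C\tau_t$ for all $t$. The claim follows from (8) and $\sum_{t\le T}\tau_t/t\le1+\log T+\frac32\tau$. $\blacksquare$

### C.2 Main Lower Bound Lemma

Let $m=\lfloor\tau/20\rfloor$, and assume in this subsection that $m\ge10$. Then $T\ge2800$ and $m^3K/T^2\le1/8000$. Set
$$B=\lfloor T/(2m)\rfloor,\qquad T_1=mB\in[T/4,T/2],\qquad T_0=T-T_1.$$
Split the last $T_1$ rounds into $B$ blocks of length $m$, and let $b(t)$ be the block of round $t$. Let $\zeta_1,\dots,\zeta_T,\xi_1,\dots,\xi_B$ be independent fair signs, and let $\Xi=\sum_b\xi_b$. Fix $\varepsilon>0$.

For $t\le T_0$, the environment plays $g_t=\zeta_t$. It then starts a threshold at $\theta_{T_0+1}=0$. For $t>T_0$, with $\operatorname{sign}(0)=1$, it sets
$$s_t=\operatorname{sign}(w_t-\theta_t),\qquad\theta_{t+1}=\theta_t+\varepsilon s_t,\qquad g_t=\begin{cases}s_t&\text{if }s_t=\xi_{b(t)},\\ \zeta_t&\text{otherwise.}\end{cases}$$

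**Lemma C.1.** *For every replay learner, and every $u\in[-1,1]$ that is a function of $\xi_1,\dots,\xi_B$,*
$$\mathbb E\sum_{t=1}^Tg_t(w_t-u)\ \ge\ \mathbb E\Big[-\frac m2\,u\,\Xi-\frac{u^2}{4\varepsilon}\Big]-\frac{\varepsilon mT_1}{20}.$$

*Proof.* **Step 1: Replacing the learner by the threshold.** The sign $\zeta_t$ is independent of $(w_1,\dots,w_t,\xi_1,\dots,\xi_B)$. So the first $T_0$ rounds contribute zero in expectation. In later rounds, we may replace $g_t$ by $\bar g_t=(s_t+\xi_{b(t)})/2$.

Since $\bar g_t\in\{0,s_t\}$, we have $\bar g_t(w_t-\theta_t)\ge0$. With sums over $t>T_0$, this gives
$$\sum_t\bar g_t(w_t-u)\ge\frac12\sum_ts_t(\theta_t-u)+\frac12\sum_t\xi_{b(t)}\theta_t-\frac m2\,u\,\Xi. \tag{10}$$
Summing the identity $(\theta_{t+1}-u)^2-(\theta_t-u)^2=2\varepsilon s_t(\theta_t-u)+\varepsilon^2$, and using $m\ge10$,
$$\frac12\sum_ts_t(\theta_t-u)\ge-\frac{u^2}{4\varepsilon}-\frac{\varepsilon T_1}4\ge-\frac{u^2}{4\varepsilon}-\frac{\varepsilon mT_1}{40}. \tag{11}$$

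**Step 2: The threshold is nearly uncorrelated with the hidden sign.** Fix a block $b$. Condition on the learner's seed, on all the signs $\zeta_t$, on $\xi_1,\dots,\xi_{b-1}$, and on all draws before the block. Then $\xi_b$ is still fair, and the threshold $\theta$ at the start of the block is fixed. Let $P_\pm$ be the law of the $mK$ signs drawn during the block, given $\xi_b=\pm1$.

Any prefix of these draws determines the points $w_t$ and the signs $s_t$ up to the current round, in the same way under both hypotheses. This has two consequences. First, for $t$ in the block, $\theta_t-\theta$ is a fixed function of the draws, bounded in absolute value by $\varepsilon m$. The conditional mean of $\xi_b\theta_t$ is therefore at most $\varepsilon m\,\mathrm{TV}(P_+,P_-)$ in absolute value. Second, given the prefix, the buffers under the two hypotheses differ in at most $m$ entries.

Suppose that each sign occurs at least $T_0/3\ge T/6$ times among $\zeta_1,\dots,\zeta_{T_0}$. By Hoeffding's inequality, this fails with probability at most $2e^{-T_0/18}<0.001$. Let $N_+,N_-\ge T/6$ count the two signs in the buffer under $\xi_b=-1$. The conditional KL divergence of the next draw is at most its $\chi^2$ divergence, which is at most
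$$\frac{m^2}{N_+N_-}\le\frac{36m^2}{T^2}.$$
The chain rule and Pinsker's inequality give
$$\mathrm{TV}(P_+,P_-)\le\sqrt{18\,m^3K/T^2}<0.048.$$

Removing the conditioning, $|\mathbb E\,\xi_{b(t)}\theta_t|\le\varepsilon m/20$ for all $t>T_0$. The middle term on the right of (10) thus has expectation at least $-\varepsilon mT_1/40$. Combining this with (11) proves the lemma. $\blacksquare$

### C.3 Proof of Theorem 4.2

If $S$ is a sum of $k$ independent fair signs, Hölder's inequality gives
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\sqrt{k/3}.$$

**Part (i).** If $\tau<200$, let the $g_t$ be independent fair signs. Then $\mathbb ER(T)=\mathbb E|\sum_tg_t|\ge\sqrt{T/3}$, which suffices.

Otherwise, let $X=\sqrt{mT_1}=m\sqrt B$. Apply Lemma C.1 with $\varepsilon=2/X$ and $u=-\operatorname{sign}(\Xi)$:
$$\mathbb ER(T)\ge\Big(\frac1{2\sqrt3}-\frac18-\frac1{10}\Big)X\ge\frac X{16}=\Omega(\sqrt{\tau T}).$$

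**Part (ii).** We first recall the usual logarithmic bound. Draw $z$ uniformly from $[-1,1]$, and let the $g_t$ be independent signs with mean $z$. The expected excess loss over the comparator $-z$ in round $t$ is
$$\tfrac12\mathbb E(w_t+z)^2\ge\tfrac12\mathbb E\operatorname{Var}(z\mid g_1,\dots,g_{t-1})=\frac1{3(t+1)}.$$
This gives $\Omega(1+\log T)$, which suffices if $\tau<200$.

Otherwise, note that $R(T)\ge\sum_tg_t(w_t-u)-Tu^2/2$ for every $u\in[-1,1]$. Apply Lemma C.1 with $\varepsilon=1/(2T)$ and $u=-m\Xi/(4T)$, which satisfies $|u|\le1/8$. Since $m^2\,\mathbb E\,\Xi^2=mT_1$,
$$\mathbb ER(T)\ge\Big(\frac18-\frac1{16}-\frac1{40}\Big)\frac{mT_1}T\ge\frac{3m}{320}=\Omega(\tau).$$
The better of the two environments gives $\Omega(\tau+\log T)$. $\blacksquare$

### C.4 Proof of Proposition 4.3

Let $S_t=g_1+\dots+g_t$, with $S_t=0$ for $t\le0$. Turn each draw in round $s$ into a *vote*. With probability $s/T$ the vote is the drawn sign, and otherwise it is a fresh fair sign. Because the sequence is fixed in advance, the votes are independent, and those of round $s$ have mean $S_s/T$. Pad the list with fair signs for rounds $s\le0$.

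Let $N$ be the largest odd integer with $N\le T/n$. Then $T/(3n)\le N\le nK$. The learner sets $w_t$ to minus the majority of the last $N$ votes. These votes come from the last $\lceil n\rceil$ rounds, so their means are within $n/T$ of $S_{t-1}/T$.

Let $\psi(z)$ be the expected majority of $N$ independent signs with mean $z$, extended by $\pm1$ outside $[-1,1]$. The function $\psi$ is odd and nondecreasing. Its derivative is at most
$$N\binom{N-1}{(N-1)/2}2^{-(N-1)}\le\sqrt N.$$
For $z\ge0$, Hoeffding's inequality gives $1-\psi(z)\le2e^{-Nz^2/2}$. Since majority is monotone in each vote,
$$\big|\mathbb Ew_t+\psi(S_{t-1}/T)\big|\le n\sqrt N/T.$$

Define $\Psi(S)=T\int_0^{S/T}\psi(z)\,dz$. The bounds on $\psi$ give
$$\Psi(S_t)-\Psi(S_{t-1})\le g_t\,\psi(S_{t-1}/T)+\sqrt N/T,\qquad\Psi(S)\ge|S|-T\sqrt{2\pi/N}.$$
Summing over $t$,
$$\mathbb ER(T)=\sum_tg_t\,\mathbb Ew_t+|S_T|\le(n+1)\sqrt N+T\sqrt{2\pi/N}=O(\sqrt{nT}).\qquad\blacksquare$$
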